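# A One-Identity Proof of the Differential Approach to Inference in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Darwiche showed that a Bayesian network with $n$ variables and an elimination order of width $w$ can be compiled into a polynomial whose partial derivatives are probabilities. All first derivatives can be computed in $O(n\exp(w))$ time, and all second derivatives in $O(n^2\exp(w))$ time. We give a short, self-contained proof of this result. It uses two facts: the polynomial is linear in each of its tables, and merging two tables leaves it unchanged. Together they yield one identity, from which a single induction reads off the value and all first derivatives. Second derivatives come from running the same procedure on other inputs. The proof needs no chain rule, no theorem on differentiating circuits, and no jointree.

## 1 Introduction

Take the network $A\to B$ with $Pr(a)=.3$, $Pr(b\mid a)=.1$ and $Pr(b\mid\bar a)=.8$, the running example of [1].[^1] Its polynomial is

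$$\mathcal F=\theta_a\lambda_a\underbrace{(\theta_{ab}\lambda_b+\theta_{a\bar b}\lambda_{\bar b})}_{\chi[a]}+\theta_{\bar a}\lambda_{\bar a}\underbrace{(\theta_{\bar ab}\lambda_b+\theta_{\bar a\bar b}\lambda_{\bar b})}_{\chi[\bar a]},$$

where the $\theta$'s are conditional probabilities and the $\lambda$'s record the evidence. If we treat $\chi$ as a new table, we get a smaller problem in which $B$ does not appear. That problem is linear in $\chi$. Under evidence $a$, the coefficients of $\chi[a]$ and $\chi[\bar a]$ are $.3$ and $0$. So, as a function of the two tables that were merged,

$$\mathcal F=.3\,(\theta_{ab}\lambda_b+\theta_{a\bar b}\lambda_{\bar b}).$$

Their derivatives can now be read off. For instance, $\partial\mathcal F/\partial\lambda_b=.3\times.1=Pr(a,b)$. Repeating this step proves the following result of Darwiche [1], later developed in [2].

**Main Theorem** *Let $\mathcal F$ be the polynomial of a Bayesian network with $n$ variables, and suppose an elimination order of width $w$ is given.*

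1. *The value of $\mathcal F$ and its first and second partial derivatives have the probabilistic meanings given in Theorem 1 below.*
2. *Variable elimination compiles $\mathcal F$, in $O(n\exp(w))$ time, into an arithmetic circuit of size $O(n\exp(w))$.*
3. *At any input, $\mathcal F$ and all its first partial derivatives can be computed in time linear in the size of this circuit.*
4. *At any input, all second partial derivatives can be computed in $O(n^2\exp(w))$ time and space.*

Arithmetic operations have unit cost. Each variable has at most $d$ values, where $d$ is a constant, and $\exp(w)$ means $2^{O(w)}$. We also give operation counts that are explicit in $d$ and $w$. Zero parameters and evidence of probability zero are allowed.

In [1], parts 3 and 4 are imported from the theory of automatic differentiation. The shortest complete argument we know of follows the same route: prove variable elimination correct, and then prove, by a second induction and the chain rule, that circuits can be differentiated in linear time [3, 4]. Here the equation that justifies elimination also gives the derivatives, so that second layer is not needed. The algorithm itself is known, and Section 5 credits it. What we contribute is the shorter proof.

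Section 2 defines the polynomial and records its linearity. Sections 3 and 4 prove parts 1 and 2, and Section 5 proves parts 3 and 4. Section 6 concludes.

[^1]: Capital letters are variables and lower-case letters are their values. Bold letters are sets of variables and their instantiations. We write $\mathbf c\sim\mathbf s$ when two instantiations agree on their common variables.

## 2 The Polynomial of a List of Tables

This section defines the network polynomial in a form that survives elimination, and shows that differentiating it is a substitution.

A *table* $\tau$ over a set of variables $\mathbf S$, its *scope*, has an entry $\tau[\mathbf s]$ for each instantiation $\mathbf s$. The entries are arbitrary real numbers. If $\mathbf c$ instantiates a superset of $\mathbf S$, then $\tau[\mathbf c]$ is the entry consistent with $\mathbf c$. A table with empty scope is a single number. We write $\delta_{\mathbf s}$ for the table over $\mathbf S$ with 1 at $\mathbf s$ and 0 elsewhere.

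**Definition 1** *The value of a list of tables $L$ is*

$$Z(L)=\sum_{\mathbf v}\prod_{\tau\in L}\tau[\mathbf v],$$

*where $\mathbf v$ ranges over the instantiations of the variables mentioned in $L$.*

A Bayesian network gives a list of $2n$ tables, two for each variable $X$:

- The table $\theta_X$ is over the family of $X$, that is, $X$ and its parents. Its entries $\theta_{\mathbf f}$ are the *parameters*.
- The table $\lambda_X$ is over $X$ alone. Its entries $\lambda_x$ are the *indicators*.

The *network polynomial* $\mathcal F$ is the value of this list, as a function of all the entries.

**Definition 2** *The coefficient table $\tau^*$ of a table $\tau\in L$ has the scope of $\tau$. Its entry $\tau^*[\mathbf s]$ is the value of $L$ after $\tau$ is replaced by $\delta_{\mathbf s}$.*

**Lemma 1 (Linearity)** *The table $\tau^*$ does not depend on the entries of $\tau$, and*

$$Z(L)=\sum_{\mathbf s}\tau^*[\mathbf s]\,\tau[\mathbf s].$$

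*Hence $\partial Z/\partial\tau[\mathbf s]=\tau^*[\mathbf s]$.*

**Proof** Each term of $Z(L)$ contains exactly one entry of $\tau$. Group the terms by that entry. ∎

Linearity in the parameters was observed in [5, 6], and linearity in each whole table is noted in [1]. It is the only fact about derivatives that our proof of the Main Theorem uses.

## 3 Probabilistic Meaning of the Derivatives

We now interpret the derivatives of all orders at once.

Let $\Theta$ be a quantification of the network, so that $\Theta(x\mathbf u)$ is the probability of $x$ given the parent instantiation $\mathbf u$. Let $Pr$ be the resulting distribution. Evaluating at $(\mathbf e,\Theta)$ means setting $\theta_{\mathbf f}=\Theta(\mathbf f)$, and setting $\lambda_x$ to 1 if $x\sim\mathbf e$ and to 0 otherwise. We write $\mathbf e-\mathbf X$ for the evidence $\mathbf e$ with the variables $\mathbf X$ dropped.

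**Theorem 1 (Semantics)** *Let $k,l\ge0$. Let $x_1,\dots,x_k$ be values of distinct variables $X_1,\dots,X_k$, and let $\mathbf f_1,\dots,\mathbf f_l$ instantiate distinct families. Then*

$$\Theta(\mathbf f_1)\cdots\Theta(\mathbf f_l)\,\frac{\partial^{k+l}\mathcal F(\mathbf e,\Theta)}{\partial\lambda_{x_1}\cdots\partial\lambda_{x_k}\,\partial\theta_{\mathbf f_1}\cdots\partial\theta_{\mathbf f_l}}=Pr(x_1,\dots,x_k,\ \mathbf f_1,\dots,\mathbf f_l,\ \mathbf e-X_1\cdots X_k).$$

**Proof** At $(\mathbf e,\Theta)$, the term of a complete instantiation $\mathbf v$ is $Pr(\mathbf v)$ if $\mathbf v\sim\mathbf e$, and 0 otherwise. By Lemma 1, applied to one table after another, the left side is the value of the list after two kinds of replacement.

- Each $\lambda_{X_i}$ becomes $\delta_{x_i}$. This replaces the evidence on $X_i$, if any, by $x_i$.
- The table containing $\theta_{\mathbf f_j}$ becomes $\Theta(\mathbf f_j)\delta_{\mathbf f_j}$. This leaves the terms with $\mathbf v\sim\mathbf f_j$ unchanged and makes the others zero.

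The remaining terms add up to the right side. ∎

The cases $k+l=0,1,2$ are Theorems 1, 2 and 3 of [1]. They are stated there after division by the $\Theta(\mathbf f_j)$, which requires these to be nonzero. The formula for a single parameter goes back to [6].

The constant-time queries of [1] follow. Let subscripts denote derivatives at $(\mathbf e,\Theta)$. For distinct unobserved variables $X,Y$, distinct families, and $Pr(\mathbf e)>0$,

$$Pr(x\mid\mathbf e)=\frac{\mathcal F_{\lambda_x}}{\mathcal F},\qquad Pr(x,y\mid\mathbf e)=\frac{\mathcal F_{\lambda_x\lambda_y}}{\mathcal F},$$

$$Pr(\mathbf f\mid\mathbf e)=\frac{\Theta(\mathbf f)\mathcal F_{\theta_{\mathbf f}}}{\mathcal F},\qquad Pr(\mathbf f_1,\mathbf f_2\mid\mathbf e)=\frac{\Theta(\mathbf f_1)\Theta(\mathbf f_2)\mathcal F_{\theta_{\mathbf f_1}\theta_{\mathbf f_2}}}{\mathcal F}.$$

For any variable $X$, changing or retracting its evidence is handled by $Pr(x,\mathbf e-X)=\mathcal F_{\lambda_x}$ and $Pr(\mathbf e-X)=\sum_x\mathcal F_{\lambda_x}$.

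The sensitivity of $Pr(\mathbf e)$ to $\theta_{\mathbf f}$ is $\mathcal F_{\theta_{\mathbf f}}$. That of $Pr(y\mid\mathbf e)=\mathcal F_{\lambda_y}/\mathcal F$ is

$$\frac{\mathcal F\,\mathcal F_{\lambda_y\theta_{\mathbf f}}-\mathcal F_{\lambda_y}\mathcal F_{\theta_{\mathbf f}}}{\mathcal F^2}.$$

Finally, moving an amount $\Delta$ from $\theta_{\bar x\mathbf u}$ to $\theta_{x\mathbf u}$ changes $Pr(y,\mathbf e)$ by exactly $\Delta(\mathcal F_{\lambda_y\theta_{x\mathbf u}}-\mathcal F_{\lambda_y\theta_{\bar x\mathbf u}})$, by linearity in $\theta_X$. The same holds for $\bar y$. So the changes that rank $\bar y$ at least as high as $y$ are given by one linear inequality in $\Delta$.

## 4 Compiling by Merging Tables

This section expresses variable elimination [7, 8] through a single operation.

**Definition 3** *Let $L=(\phi,\psi,R)$, where $\phi,\psi$ are any two tables of the list and $R$ is the rest. Let $\mathbf C$ be the union of the scopes of $\phi$ and $\psi$, and let $\mathbf Y\subseteq\mathbf C$ be a set of variables not mentioned in $R$. A merge replaces $\phi$ and $\psi$ by the table $\chi$ over $\mathbf C\setminus\mathbf Y$ with*

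$$\chi[\mathbf s]=\sum_{\mathbf c\sim\mathbf s}\phi[\mathbf c]\,\psi[\mathbf c].$$

*Its cost is the number of instantiations $\mathbf c$ of $\mathbf C$. A schedule is a sequence of merges that reduces the list to one number. The cost of a schedule is the total cost of its merges.*

The product of the tables in $R$ does not involve $\mathbf Y$, so it can be taken out of the sum over $\mathbf Y$. Therefore, whatever the entries,

$$Z(\phi,\psi,R)=Z(\chi,R).\tag{1}$$

Width has its usual meaning. Start with the moral graph, in which two variables are adjacent if they share a family. Eliminate the variables in order, each time joining the neighbors of the variable to one another and then deleting it. The *width* is the largest number of neighbors that a variable has when it is eliminated.

Given an order, we take each variable $X$ in turn and do the following.

1. While two tables other than $\lambda_X$ mention $X$, merge them with $\mathbf Y=\emptyset$.
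2. Merge the remaining one with $\lambda_X$, with $\mathbf Y=\{X\}$.

Step 2 is always possible, since $\lambda_X$ is untouched until then, and $X$ also occurs in $\theta_X$ or in the table that has absorbed it. After the last variable, we merge any numbers that remain.

**Theorem 2 (Compilation)** *For an order of width $w$, this schedule has cost $\kappa\le2n\,d^{w+1}$. It yields, in $O(n\exp(w))$ time, a circuit for $\mathcal F$ with $3\kappa$ edges.*

**Proof** At the start of each turn, every scope is a clique of the current graph. This is true initially. It persists because the turn of $X$ involves only $X$ and its neighbors, and leaves a table over some of those neighbors, which then form a clique. So every merge involves at most $w+1$ variables. Every merge also shortens the list by one, so there are $2n-1$ merges. This bounds $\kappa$.

Carry out each merge with circuit nodes in place of numbers, using a product node for each $\mathbf c$ and a sum node for each $\mathbf s$. This takes three edges per $\mathbf c$, and by (1) the last node computes $\mathcal F$. To find the tables that mention $X$ at its turn, keep each table filed under the earliest variable of its scope. This filing and the indexing of entries add only a factor polynomial in $w$. ∎

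The procedure VE_COMPILE of [1] differs only in multiplying $\theta_X$ by $\lambda_X$ at the outset. To cover it as written, perform these $n$ merges first, and let a table of ones over $X$ play the role of $\lambda_X$ in steps 1 and 2. The same proof applies, with $3n-1$ merges. The next section holds for every schedule, and so for both versions.

## 5 Computing the Value and the Derivatives

We now obtain the derivatives by undoing the merges. Fix a list, numerical entries for its tables, and a schedule.

**Forward pass** Perform the merges, keeping every table produced. Output the final number.

**Backward pass** Give the final number the coefficient 1, and visit the merges in reverse order. At the merge of $\phi$ and $\psi$ into $\chi$, set

$$\phi^*[\mathbf a]=\sum_{\mathbf c\sim\mathbf a}\chi^*[\mathbf c]\,\psi[\mathbf c],\qquad\psi^*[\mathbf b]=\sum_{\mathbf c\sim\mathbf b}\chi^*[\mathbf c]\,\phi[\mathbf c].\tag{2}$$

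For the network of Section 1, with order $B,A$ and evidence $a$, the passes run as follows. The middle column is filled downward and the right column upward.

| Merge | Forward | Backward |
|---|---|---|
| $\theta_B,\lambda_B\to\chi_1$ | $\chi_1=(1,1)$ | $\theta_B^*=(.3,.3,0,0)$, $\lambda_B^*=(.03,.27)$ |
| $\theta_A,\chi_1\to\chi_2$ | $\chi_2=(.3,.7)$ | $\theta_A^*=(1,0)$, $\chi_1^*=(.3,0)$ |
| $\chi_2,\lambda_A\to\chi_3$ | $\chi_3=.3$ | $\chi_2^*=(1,0)$, $\lambda_A^*=(.3,.7)$ |

**Theorem 3 (First Derivatives)** *For a list $L$ and a schedule of cost $\kappa$, the two passes compute $Z(L)$ and the coefficient table of every table in $L$, using $3\kappa$ multiply-add operations.*

**Proof** We use induction on the number of merges. If there are none, $L$ is a single number, and its coefficient is 1.

Otherwise, let the first merge turn $(\phi,\psi,R)$ into $(\chi,R)$. Apart from their very first and very last steps, the passes are those for $(\chi,R)$. By induction, they compute the value and the coefficient tables of that list. By (1) and Lemma 1,

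$$\boxed{\,Z(\phi,\psi,R)=Z(\chi,R)=\sum_{\mathbf c}\chi^*[\mathbf c]\,\phi[\mathbf c]\,\psi[\mathbf c].\,}\tag{3}$$

This holds for all entries, and $\chi^*$ depends only on $R$. Replacing a table of $R$ by $\delta_{\mathbf t}$ in the first equality shows that this table has the same coefficients in both lists. Replacing $\phi$ by $\delta_{\mathbf a}$, or $\psi$ by $\delta_{\mathbf b}$, gives (2).

Each $\mathbf c$ accounts for one multiply-add going forward and two going backward. ∎

By Lemma 1 the coefficients are the first derivatives. The three entries used for a given $\mathbf c$ are already linked by the edges of the circuit, so the time is linear in its size. This proves part 3.

**Theorem 4 (Second Derivatives)** *If $\mathcal F$ has $P$ inputs, all its second partial derivatives can be computed with $3P\kappa$ multiply-add operations.*

**Proof** Fix an input $z=\tau[\mathbf s]$. By Lemma 1, $\partial\mathcal F/\partial z$ is $\mathcal F$ with $\tau$ replaced by $\delta_{\mathbf s}$. Running the two passes after this replacement therefore gives $\partial^2\mathcal F/\partial z\,\partial z'$ for every input $z'$ outside $\tau$. For $z'$ inside $\tau$, the derivative is 0. Repeat for each $z$. ∎

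Each input table takes part in a merge whose cost is at least the size of the table, so $P\le2\kappa$. Time and space are thus $O(n^2d^{2w+2})=O(n^2\exp(w))$, and the Main Theorem is proved.

The factor $d^{2w}$ reflects the size of the output, since $P$ can be of order $nd^{w+1}$. When $P=O(n)$, Theorem 4 gives $O(n)$ times the circuit size, as stated in [1]. A single run gives all second derivatives involving one fixed indicator or one fixed parameter. This also yields the $O(n\exp(w))$ bounds for sensitivity analysis that [1] defers to a separate report.

**Relation to earlier proofs** Rule (2) and the factor 3 are known. Evenbly and Pfeifer [9] compute all coefficient tables of a tensor network, which they call environments, at three times the cost of one. They do so by moving the root of a contraction tree and counting the distinct contractions that arise. Roa-Villescas et al. [10] use rule (2) for graphical models, and justify it by reverse-mode differentiation together with a theorem on differentiating contractions. The same computation appears as propagation in binary jointrees [11] and as a second pass over the buckets of variable elimination [12, 13]. Park and Darwiche [14] proved that jointree propagation computes derivatives of $\mathcal F$. Entering a target value as extra evidence and propagating again is familiar in sensitivity analysis [15], and Theorem 4 applies that device to an arbitrary table.

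Removing the first operation and applying induction to the rest is the plan of Morgenstern's proof [4] of the Baur–Strassen theorem [3]. That theorem concerns arbitrary circuits, and we neither use nor reprove it. In an arbitrary circuit, the operands of the removed gate may be used again, and the output may be nonlinear in its result. This is why the chain rule enters. A merge uses up both operands and leaves a problem of the original kind, which is linear in the new table. For a compiled network, identity (3) therefore suffices.

## 6 Conclusion

The semantics and complexity of the differential approach follow from linearity and the distributive law. Linearity turns a derivative into a substitution, which gives its probabilistic meaning and reduces second derivatives to first ones. The distributive law merges two tables without changing the polynomial. Substituting into that equation gives the backward pass, and counting merges gives the running time.
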